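# Centers and medians in graphs of bounded mim-width or bounded asteroidal number

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $p$-median of a network is a set of $p$ vertices with least total distance to the demand points, and a $p$-center is one with least maximum distance. With $p$ part of the input, polynomial algorithms for the $p$-median problem have been known mainly for tree-like networks and for interval and circular-arc graphs. We give such algorithms for two wide families of graphs with unit edge lengths. Given a decomposition of mim-width $w$, we solve the problem in $O(pn^{6w+1})$ time, even when each vertex pays an arbitrary function of its distance to the nearest facility. This covers permutation graphs, trapezoid graphs and all classes of bounded clique-width. For unit demands, we solve it in $n^{O(k)}$ time on graphs of asteroidal number at most $k$, with no decomposition or model. This covers AT-free and cocomparability graphs. Both methods also solve the weighted $p$-center problem. Under the Exponential Time Hypothesis, neither exponent can be made sublinear. We also show that demands of 1 and 2 make the $p$-median problem NP-hard on AT-free graphs, and that lengths induced by vertex costs make the $p$-center problem NP-hard on interval graphs.

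## 1 Introduction

Given a network with a demand $\omega(v)$ at each vertex $v$, the *$p$-median problem* asks for a set $X$ of $p$ facilities that minimizes $\sum_v \omega(v)\,d(v,X)$. The *$p$-center problem* has the maximum in place of the sum. Throughout, the network is a connected graph $G=(V,E)$ with $n\ge2$ vertices, facilities are placed at vertices, and $p$ is part of the input. Edges have length one unless we say otherwise.

Kariv and Hakimi [17] proved that the $p$-median problem is NP-hard and solved it on trees, where Tamir [21] later reached $O(pn^2)$ time. The extension to bounded treewidth is folklore and is written out in [7]. Broin and Lowe [5] treat related covering problems with totally balanced matrices. Recently Chakraborty, Ordyniak and Siebertz [8] allowed an arbitrary cost function of the distance to the nearest facility, with bag-connected treewidth as the parameter.

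Bespamyatnikh, Bhattacharya, Keil, Kirkpatrick and Segal [3] pointed out that trees were then the only large class with a polynomial $p$-median algorithm. They added two more, for unit demands: interval graphs, in $O(pn\log n)$ time, and circular-arc graphs, in $O(pn^2\log n)$ time. We ask how far this list extends.

More is known about the unweighted $p$-center problem, since testing one radius is a domination problem in a power of $G$. It takes linear time on sorted interval models [9]. Bui-Xuan, Telle and Vatshelle [6] solve domination problems given a decomposition of bounded mim-width, and Jaffke, Kwon, Strømme and Telle [16] extend this to any one radius. The meta-theorem of Bergougnoux, Dreier and Jaffke [2] permits several radii, but its exponent grows with the length of the formula. A sum of distances involves every radius up to the diameter, so these results do not give polynomial algorithms for medians. Domination is also polynomial on AT-free graphs [19] and on graphs of bounded asteroidal number [14].

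*Mim-width* [24], defined in Section 2, measures the induced matchings that cross the cuts of a recursive partition of $V$. An independent set $I$ is *asteroidal* if, for every $u\in I$, the rest of $I$ lies in one component of $G-N[u]$. The *asteroidal number* is the largest size of such a set. Graphs in which it is at most two are *AT-free*, and they include all cocomparability graphs.

The algorithm of [3] works because each interval is served by one of two consecutive medians. We show that a similar principle holds much more widely.

- Across a cut of mim-width $w$, at most $2w$ facilities on one side determine all distances from the other side to the facilities on that side. This gives Theorem 2, for arbitrary demands and costs, when a decomposition is supplied.
- With unit demands and asteroidal number $k$, some optimal solution needs only $O(k)$ facilities for this purpose at each cut of a breadth-first order. This gives Theorem 3, which holds for a larger class that also contains the circular-arc graphs.

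We know of no earlier polynomial $p$-median algorithm for permutation graphs, for bounded clique-width, or for AT-free graphs. Our exponents are large, and on trees and interval graphs the specialized algorithms remain much faster.

Section 2 fixes notation, and Section 3 gives the dynamic program that both results use. Sections 4 and 5 treat mim-width and asteroidal number. Section 6 turns to the $p$-center and other objectives, and Section 7 proves the hardness results.

## 2 Preliminaries

We write $N[S]$ for the closed neighborhood of $S$ and put $d(v,\emptyset)=\infty$. A set $D$ *dominates* $S$ if $S\subseteq N[D]$, and $\gamma(S)$ is the least size of such a set $D\subseteq V$. In Sections 2 to 4 the edges may have positive integer lengths. All distances are computed in advance, and arithmetic takes constant time.

A *decomposition* is a rooted binary tree whose leaves are the vertices of $G$. Let $V_t$ be the set of leaves below node $t$. The sets $V_t$ and $V\setminus V_t$ are called *sides*. The decomposition is *linear* if every internal node has a leaf as a child. An ordering of $V$ gives a linear decomposition in which the sets $V_t$ are the prefixes and the single vertices.

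Consider the edges between a side $A$ and its complement. Let $\mu(A)$ be the size of a largest induced matching in the bipartite graph formed by those of length one. Let $\tau(A)$ be the size of a largest matching among the longer ones. The *width* of the decomposition is the maximum of $\mu(A)+\tau(A)$. For unit lengths this is its mim-width. We use the following known facts.

**Lemma 1.** *For unit lengths, one can find in polynomial time:*

1. *a linear decomposition of width one for interval, permutation and convex graphs* [1];
2. *a decomposition of bounded width for circular-arc, circular permutation and trapezoid graphs, and, given a model, for $k$-polygon graphs and $H$-graphs with $k$ and $H$ fixed* [1, 13];
3. *a decomposition of bounded width for every class of bounded clique-width* [20, 24].

*For bounded treewidth, one can find a decomposition whose cuts have bounded matchings* [24]*, and hence bounded width for arbitrary lengths.*

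Here an *$H$-graph* is an intersection graph of connected subgraphs of a subdivision of $H$.

We work with a general objective. Fix $q\ge1$. Let $\delta(v,X)$ be the sorted list of the $q$ smallest distances from $v$ to members of $X$, with multiplicity, padded with $\infty$. Each vertex has a function $c_v$ from such lists to $\mathbb R\cup\{+\infty\}$, which can be evaluated in constant time. Put
$$\mathrm{cost}(X)=\sum_{v\in V}c_v(\delta(v,X)).$$
The $p$-median problem has $q=1$ and $c_v(d)=\omega(v)d$. The list begins with zero exactly when $v\in X$, so opening costs and forbidden sites are included.

Enlarging $X$ cannot increase any entry of $\delta(v,X)$. Also, for disjoint sets $S$ and $S'$, the lists $\delta(v,S)$ and $\delta(v,S')$ determine $\delta(v,S\cup S')$.

Two subsets of a side $A$ are *equivalent* if they give the same list to every vertex outside $A$. A subset of $A$ is *irredundant* if none of its proper subsets is equivalent to it.

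**Lemma 2.** *Every $S\subseteq A$ has an equivalent irredundant subset $\rho_A(S)$. If $|S|$ and $q$ are bounded, it can be computed in $O(|V\setminus A|+1)$ time.*

*Proof.* Scan $S$ in a fixed order, and delete a vertex whenever the remainder is still equivalent to $S$. If deleting $x$ would increase some entry, the same is true after further deletions. So the result is irredundant. ∎

The *cell* of $x$ in a set $R$ consists of the vertices strictly nearer to $x$ than to any other member of $R$. Distinct cells are disjoint.

**Lemma 3.** *Let $q=1$ and let $R\subseteq A$ be irredundant. For each $x\in R$, some shortest path from $x$ to a vertex outside $A$ lies entirely in the cell of $x$.*

*Proof.* Since $x$ cannot be deleted, its cell contains a vertex $y\notin A$. Let $z$ lie on a shortest path from $x$ to $y$. For every other $x'\in R$,
$$d(z,x')\ge d(y,x')-d(y,z)>d(y,x)-d(y,z)=d(z,x).\qquad∎$$

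## 3 Placing facilities along a decomposition

Call $X\subseteq V$ *$s$-narrow* if, for every side $A$, every irredundant subset of $X\cap A$ has at most $s$ vertices. We show how to do as well as the best narrow set. The recurrence follows the scheme of [6], with distance lists in place of neighborhoods.

For each node $t$ we keep a table $F_t(R,Q,j)$. Here $R\subseteq V_t$ and $Q\subseteq V\setminus V_t$ have at most $s$ vertices each, and $0\le j\le\min(p,|V_t|)$. The set $R$ represents the $j$ facilities inside $V_t$, and $Q$ represents those outside. All entries start at $+\infty$. At a leaf $v$ we set
$$F_v(\emptyset,Q,0)=c_v(\delta(v,Q)),\qquad F_v(\{v\},Q,1)=c_v(\delta(v,Q\cup\{v\})).$$

Suppose $t$ has two children, with vertex sets $V_1,V_2$ and tables $F_1,F_2$. For every triple $Q\subseteq V\setminus V_t$, $R_1\subseteq V_1$, $R_2\subseteq V_2$ of sets of size at most $s$, compute
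$$R=\rho_{V_t}(R_1\cup R_2),\quad Q_1=\rho_{V\setminus V_1}(Q\cup R_2),\quad Q_2=\rho_{V\setminus V_2}(Q\cup R_1).\tag{1}$$
Discard the triple if one of these sets has more than $s$ vertices. Otherwise, for all $j_1+j_2\le p$, lower $F_t(R,Q,j_1+j_2)$ to
$$F_1(R_1,Q_1,j_1)+F_2(R_2,Q_2,j_2)\tag{2}$$
if this value is smaller. At the root, $R$ and $Q$ are both empty.

**Lemma 4.** *Every finite entry $F_t(R,Q,j)$ equals $\sum_{v\in V_t}c_v(\delta(v,Y\cup Q))$ for some set $Y\subseteq V_t$ of size $j$ that is equivalent to $R$.*

*Proof.* At a leaf take $Y=R$. At an internal node, let $Y_1$ and $Y_2$ be the sets given by induction for the two terms of (2), and put $Y=Y_1\cup Y_2$. For $v\notin V_t$,
$$\delta(v,Y)=\delta(v,R_1\cup R_2)=\delta(v,R).$$
For $v\in V_1$,
$$\delta(v,Y_2\cup Q)=\delta(v,R_2\cup Q)=\delta(v,Q_1).$$
Hence $\delta(v,Y\cup Q)=\delta(v,Y_1\cup Q_1)$ for $v\in V_1$. The same argument applies to $V_2$, so (2) is the stated sum. ∎

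**Lemma 5.** *If $X$ is $s$-narrow and $|X|\le p$, then the root entry with index $|X|$ is at most $\mathrm{cost}(X)$.*

*Proof.* Put $R_v=X\cap\{v\}$ at each leaf, and define sets $R_t$ upwards by the first formula in (1). Put $Q=\emptyset$ at the root, and define sets $Q_t$ downwards by the other two formulas. By induction, $R_t$ is an equivalent subset of $X\cap V_t$, and $Q_t$ is an equivalent subset of $X\setminus V_t$.

Each of these sets has at most one vertex or is irredundant. Since $X$ is narrow, none of the triples involved is discarded. Induction from the leaves now gives
$$F_t(R_t,Q_t,|X\cap V_t|)\le\sum_{v\in V_t}c_v(\delta(v,X)).\qquad∎$$

For the running time, we first tabulate $\rho_A$ on all sets of size at most $2s$. This takes $O(n^{2s+1})$ time per side. Each node then has $O(n^{3s})$ triples. The number of pairs $(j_1,j_2)$, summed over all nodes, is $O(pn)$, by the count used in [21]. The total is $O(pn^{3s+1})$.

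In a linear decomposition we may assume $|V_2|=1$, so each node has $O(n^{2s})$ triples. The sets $R$ and $Q_1$ come from arguments of size at most $s+1$, and tabulating them takes $O(n^{s+2})$ time per node. The set $Q_2$ takes constant time by Lemma 2. For $s\ge2$ the total is $O(pn^{2s+1})$.

The hidden constants are polynomial in $s$ and $q$, and back pointers recover the sets. The proofs are unchanged if every sum of costs is replaced by a maximum. Thus we have

**Theorem 1.** *Suppose we are given a decomposition and integers $s,p\ge1$. In $O(pn^{3s+1})$ time we can find, for each $j\le p$, a set of $j$ vertices that costs no more than any $s$-narrow set of $j$ vertices. If the decomposition is linear and $s\ge2$, the time is $O(pn^{2s+1})$. The same holds when the cost is $\max_v c_v(\delta(v,X))$.*

## 4 $p$-median in graphs of bounded mim-width

We now show that in a decomposition of small width every set is narrow. Belmonte and Vatshelle [1] proved the corresponding statement for neighborhoods. The parity argument below comes from [16], where it bounds the mim-width of a single power of $G$. Here one small set must serve for all radii at once.

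**Lemma 6.** *For $q=1$, every irredundant subset $R$ of a side $A$ has at most $2\mu(A)+\tau(A)$ vertices.*

*Proof.* Write $h(v)=d(v,R)$.

*Claim.* If an edge $ab$ of length one joins two different cells, then $h(a)=h(b)$.

Let $a$ be in the cell of $x$. Since $b$ is in another cell, $h(b)<d(b,x)\le h(a)+1$. Distances are integers, so $h(b)\le h(a)$. The claim follows by symmetry.

For each $x\in R$, follow the path of Lemma 3 from $x$, and let $a_xb_x$ be its first edge that leaves $A$. These edges lie in different cells, so they form a matching. At most $\tau(A)$ of them have length greater than one. Each of the others satisfies $h(b_x)=h(a_x)+1$.

Divide the edges of length one into two groups according to the parity of $h(a_x)$. Suppose that $a_xb_x$ and $a_yb_y$ are two of these edges, and that $a_xb_y$ is also an edge of length one. By the claim,
$$h(a_x)=h(b_y)=h(a_y)+1,$$
so the two edges belong to different groups. Each group is therefore an induced matching across the cut, and has at most $\mu(A)$ edges. ∎

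For unit lengths the lemma is tight up to the factor two, because the ends in $A$ of an induced matching form an irredundant set. So the decompositions in which all sets are narrow, for bounded $s$, are exactly those of bounded mim-width.

**Lemma 7.** *In a decomposition of width $w$, every set is $2qw$-narrow.*

*Proof.* Let $R\subseteq A$ be irredundant for the given $q$. For $i=1,\dots,q$, apply Lemma 2 for nearest distances alone to $R\setminus(R_1\cup\dots\cup R_{i-1})$, and call the result $R_i$. By Lemma 6, $|R_i|\le2w$.

Let $x\in R$ lie in none of these sets, and let $v\notin A$. Each $R_i$ contains a vertex at least as near to $v$ as $x$ is. The $q$ sets are disjoint, so their union gives $v$ the same list as $R$ does. Since $R$ is irredundant, it equals this union. ∎

Theorem 1 now finds a true optimum.

**Theorem 2.** *Let $G$ have positive integer edge lengths, and let a decomposition of width $w$ be given. For arbitrary functions $c_v$ of the $q$ nearest distances, a set of $p$ vertices of minimum cost can be found in $O(pn^{6qw+1})$ time. For a linear decomposition the time is $O(pn^{4qw+1})$.*

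**Corollary 1.** *The $p$-median problem with arbitrary demands and opening costs is polynomial on every class in Lemma 1, under the assumptions stated there. Given the decomposition, it takes $O(pn^5)$ time on interval, permutation and convex graphs with unit lengths.*

## 5 $p$-median in graphs of bounded asteroidal number

In this section all edges have length one and $q=1$. Lemma 6 no longer suffices, since AT-free graphs include two cliques joined by an arbitrary bipartite graph. We show instead that some optimal solution is narrow.

### 5.1 Spiders

A *spider with $r$ legs* consists of a nonempty connected set $C$ and vertices $a_1,u_1,\dots,a_r,u_r$ such that:

- $d(a_i,C)=1$ and $d(u_i,C)=2$ for every $i$;
- the vertices $u_i$ are pairwise nonadjacent;
- $u_i$ is adjacent to $a_j$ exactly when $i=j$.

Edges among the $a_i$ are unrestricted. For $k\ge1$, let $\mathcal S_k$ be the class of connected graphs in which no spider has more than $k$ legs.

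**Lemma 8.** *Connected graphs of asteroidal number at most $k$ belong to $\mathcal S_k$. Connected circular-arc graphs belong to $\mathcal S_2$, and connected $H$-graphs belong to $\mathcal S_{2|E(H)|}$.*

*Proof.* The vertices $u_i$ of a spider form an asteroidal set. Indeed, $C$ and the vertices $a_j$ with $j\ne i$ connect all the other $u_j$ while avoiding $N[u_i]$.

Now let $G$ be an intersection graph of connected subgraphs of a host graph, and let $M$ be the union of the subgraphs representing $C$. The subgraph representing $a_i$ contains a path from $M$ to a vertex $y_i$ of the subgraph representing $u_i$. The vertex $y_i$ lies neither in $M$ nor on the other paths. So the union of $M$ and these paths has a spanning tree with every $y_i$ as a leaf.

A tree in a cycle has at most two leaves. A tree in a subdivision of $H$ has at most two leaves on each subdivided edge. ∎

The next lemma is the structural fact we need. It is related to the results on dominating targets in [18] and on dominating subgraphs in [22].

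**Lemma 9.** *Let $G\in\mathcal S_k$, and let $C$ induce a subgraph with $m\ge1$ components. The set $U$ of vertices at distance exactly two from $C$ satisfies $\gamma(U)\le2k+6(m-1)$.*

*Proof.* **[Connected case]** Put $U_1=U$, and let $A_1$ be the set of vertices at distance one from $C$. We maintain the property that every vertex of $U_j$ has a neighbor in $A_j$.

While $U_j$ is nonempty, choose $u_j\in U_j$ with the fewest neighbors in $A_j$, and let $a_j$ be one of those neighbors. Put
$$U_{j+1}=U_j\setminus N[\{u_j,a_j\}],\qquad A_{j+1}=A_j\setminus N[u_j].$$
A vertex of $U_{j+1}$ has at least as many neighbors in $A_j$ as $u_j$ does, and $a_j$ is not among them. So it has a neighbor in $A_j$ that is not adjacent to $u_j$, and the property is maintained.

For $i<j$, the vertex $u_j$ is adjacent to neither $u_i$ nor $a_i$, and $a_j$ is not adjacent to $u_i$. The chosen vertices therefore form a spider with $C$, and the process stops after at most $k$ steps. At that point the chosen vertices dominate $U$.

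**[General case]** Starting from $C$, repeatedly add a path that is shortest among all paths joining two different components of the current set. After at most $m-1$ steps we have a connected set $C^+$.

Consider one such path, of length $\ell$, from component $K$ to component $K'$. Suppose its vertex at distance $t$ from the end in $K$ is within distance three of $C$. Then this vertex is within distance three of some current component $K''$. If $K''\ne K$, minimality gives $\ell\le t+3$. If $K''=K$, it gives $\ell\le3+(\ell-t)$. So each path has at most six interior vertices within distance three of $C$.

These at most $6(m-1)$ vertices dominate $U\cap N[C^+]$. The rest of $U$ is at distance exactly two from $C^+$, and the connected case applies to it. ∎

### 5.2 Economical solutions

Put $d^+(v,X)=\max(1,d(v,X))$. If $|X|=p$, then
$$\sum_v d(v,X)=\sum_v d^+(v,X)-p.\tag{3}$$
Adding facilities never increases $d^+$. So for unit demands it is enough to minimize $\sum_v d^+(v,X)$ over sets of *at most* $p$ vertices, and then fill the set up arbitrarily.

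Call $X$ *economical* if $|Y|\le\gamma(N[Y])$ for every $Y\subseteq X$. The following exchange is the one Kratsch [19] uses for domination. The point here is that it controls all larger distances too.

**Lemma 10.** *Let each $f_v$ be nondecreasing. Among the sets of at most $p$ vertices that minimize $\sum_v f_v(d^+(v,X))$, every set of least size is economical.*

*Proof.* Suppose that $Y\subseteq X$, that $D$ dominates $N[Y]$, and that $|D|<|Y|$. If $v\in N[Y]$, then $d^+(v,D)=1$. Otherwise take a shortest path from $v$ to $Y$, and let $z$ be its last vertex before $Y$. Since $D$ dominates $z$,
$$d(v,D)\le d(v,z)+1=d(v,Y).$$
So replacing $Y$ by $D$ increases no value of $d^+$, and gives a smaller optimal set. ∎

Choose any root, and let the *level* $L_i$ be the set of vertices at distance $i$ from it. Order the vertices by level, breaking ties arbitrarily, and take the corresponding linear decomposition.

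**Lemma 11.** *If $G\in\mathcal S_k$, every economical set $X$ is $72k$-narrow in this decomposition.*

*Proof.* If a side or its complement is a single vertex, its irredundant subsets have at most one vertex. So let $A$ be a prefix or the complement of a prefix, and let $L_i$ be the level of the last vertex of that prefix. Every edge leaving $A$ has an end in $L_i$.

Some set $Z$ of at most $2k$ vertices dominates $L_i$. For $i\le1$ take the root. For $i\ge2$ apply Lemma 9 to the connected set $L_0\cup\dots\cup L_{i-2}$.

Let $R\subseteq X\cap A$ be nonempty and irredundant. Define
$$g(v)=\min_{z\in Z}\bigl(d(v,z)-d(z,R)\bigr).$$
The values of $g$ on adjacent vertices differ by at most one.

*Claim 1.* Every $x\in R$ satisfies $0\le g(x)\le2$.

The lower bound holds because $d(x,z)\ge d(z,R)$ for all $z$. By Lemma 3, the cell of $x$ contains a vertex $y\in L_i$. Choose $z\in Z$ with $d(y,z)\le1$. Then
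$$d(x,z)\le d(x,y)+1=d(y,R)+1\le d(z,R)+2.$$

*Claim 2.* For each integer $j$, the vertices outside $N[Z]$ with $g(v)=j$ can be dominated by $14k-6$ vertices.

The set $C=\{v:g(v)\le j-2\}$ is a union of balls centered in $Z$, so it has at most $2k$ components. Let $v\notin N[Z]$ have $g(v)=j$. Two steps from $v$ towards a vertex $z$ attaining the minimum lead into $C$, and fewer steps cannot reach $C$. So $C$ is nonempty and $d(v,C)=2$. Lemma 9 gives the bound $2k+6(2k-1)$.

By Claim 1, $g$ takes only the five values $-1,\dots,3$ on $N[R]$. By Claim 2 and the choice of $X$,
$$|R|\le\gamma(N[R])\le|Z|+5(14k-6)\le72k.\qquad∎$$

We now run the algorithm of Theorem 1 with $s=72k$ and $c_v(d)=f_v(\max(1,d))$, and keep the best set of size at most $p$. By Lemmas 10 and 11 it is optimal. Together with (3) and Lemma 8, this proves

**Theorem 3.** *For unit lengths and unit demands, the $p$-median problem can be solved in $n^{O(k)}$ time on $\mathcal S_k$, and in particular on connected graphs of asteroidal number at most $k$. Only the graph, $p$ and $k$ are needed as input. In the same time one can minimize $\sum_v f_v(d^+(v,X))$ over $|X|\le p$, for any nondecreasing functions $f_v$.*

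For AT-free graphs the constant can be reduced considerably.

**Corollary 2.** *For unit lengths and unit demands, the $p$-median problem on AT-free graphs, and hence on cocomparability graphs, can be solved in $O(pn^{17})$ time.*

*Proof.* A connected AT-free graph has a shortest path $v_0,v_1,\dots$ that dominates $V$, and one can be found in linear time [10]. Take $v_0$ as the root. Then $L_i$ is dominated by those of $v_{i-1},v_i,v_{i+1}$ that exist. In particular, vertices whose levels differ by $e$ are at distance at most $e+4$.

Take $R$ and $i$ as in Lemma 11. The levels of $R$ are all at least $i$ or all at most $i$. Let $x\in R$ have the level nearest to $i$, at difference $e$. Let another $x'\in R$ be at difference $e'$, and let $y\in L_i$ lie in its cell. Then
$$e'\le d(y,x')<d(y,x)\le e+4.$$
So $R$ lies in four consecutive levels, and $N[R]$ is dominated by eight vertices of the path. Economical sets are therefore 8-narrow, and Theorem 1 applies. ∎

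## 6 $p$-center and other objectives

Unlike the median problem, the center problem allows arbitrary demands in both families.

**Theorem 4.** *The $p$-center problem with arbitrary positive demands can be solved in $O(pn^{6w+1})$ time given a decomposition of width $w$, and in $n^{O(k)}$ time on $\mathcal S_k$ with unit lengths.*

*Proof.* The first statement follows from Lemma 7 and the maximum version of Theorem 1.

For the second, we test each of the $O(n^2)$ possible values $r=\omega(v)d(v,u)$. Every vertex of $B=\{v:\omega(v)>r\}$ must be a facility, so we reject $r$ if $|B|>p$. A vertex $v\notin B$ is served within the bound by $B\cup X$ exactly when
$$\omega(v)\cdot\min\bigl(d^+(v,X),\,d(v,B)\bigr)\le r.$$
Let $f_v$ be zero when this holds or $v\in B$, and one otherwise. It is a nondecreasing function of $d^+(v,X)$. Theorem 3, with budget $p-|B|$, decides whether the sum can be zero. A budget of zero is checked directly. ∎

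Theorem 2 does not require the costs to be monotone. With $q=1$ it also covers uncapacitated facility location, maximum covering, sums of powers of distances, and maximizing the total distance to $p$ obnoxious facilities. With $q=2$ it covers objectives that charge for a backup facility.

Another example is *broadcast independence*. One assigns to each vertex $v$ a nonnegative integer $b(v)$, at most its eccentricity $\mathrm{ecc}(v)$. Distinct vertices $u,v$ with positive values must satisfy $d(u,v)>\max(b(u),b(v))$, and the sum of the values is to be maximized. The problem was solved on trees by Bessy and Rautenbach [4] and is studied under structural parameters in [12].

**Corollary 3.** *For unit lengths, broadcast independence can be solved in $O(n^{12w+2})$ time given a decomposition of mim-width $w$.*

*Proof.* Let $X$ be the set of vertices with positive value, and take $q=2$. Put $c_v(d_1,d_2)=0$ if $d_1>0$. Put $c_v(0,1)=+\infty$, and $c_v(0,d_2)=-\min(\mathrm{ecc}(v),d_2-1)$ for $d_2\ge2$. Then $-\mathrm{cost}(X)$ is the best value of a broadcast supported on $X$. Run the algorithm with $p=n$ and keep the best size. ∎

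## 7 Limits of the method

We first show that the exponents in Theorems 2 and 3 must grow linearly. Domination is known to be W[1]-hard for mim-width [13], and a standard selection gadget gives the bound we need.

**Theorem 5.** *Unless the Exponential Time Hypothesis fails, neither the $p$-median nor the $p$-center problem can be solved in $f(k)\,n^{o(k)}$ time for any computable $f$. This holds for unit lengths and demands, on graphs of asteroidal number at most $k$ in which every cut has $\mu\le k$.*

*Proof.* Under the hypothesis, Multicolored Clique with classes $W_1,\dots,W_r$ has no $f(r)\,n^{o(r)}$ algorithm [11]. Given an instance, make each $W_i$ a clique and add a guard adjacent exactly to $W_i$. Create one more clique $K$. It has one vertex adjacent to all the $W_i$. For every nonadjacent pair $u\in W_i$, $v\in W_j$ of the instance with $i\ne j$, it also has a vertex adjacent to $(W_i\cup W_j)\setminus\{u,v\}$. There are no other edges.

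A dominating set of size $r$ must contain one vertex from each $W_i$ or its guard, and we may assume that it contains no guard. It dominates $K$ exactly when the chosen vertices form a clique of the instance. For $p=r$, a set is dominating exactly when its median cost is $n-r$, and exactly when its radius is one.

The graph is covered by $r+1$ cliques, so its asteroidal number is at most $r+1$. An induced matching across any cut has at most one edge inside each of these cliques. A vertex of $K$ with a neighbor in $W_i$ misses at most one vertex of $W_i$. So for each $i$ and each side, at most two matching edges join $K$ to vertices of $W_i$ on that side. We may therefore take $k=5r+1$. ∎

Next, the restriction to unit demands in Theorem 3 is necessary unless P = NP.

**Theorem 6.** *The $p$-median problem with unit lengths and demands in $\{1,2\}$ is NP-hard on AT-free graphs.*

*Proof.* Take an instance of Set Cover with a family $\mathcal F$ that covers a universe $U$, and a budget $p\le|\mathcal F|$. Make $\mathcal F$ and $U$ cliques, and join each set to its elements. The graph has no three independent vertices, so it is AT-free.

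Give the sets demand 2 and the elements demand 1. The cost of $X$ is at least the total demand outside $X$, with equality exactly when $X$ is dominating. Hence the cost is at least $2(|\mathcal F|-p)+|U|$, with equality exactly when $X$ consists of $p$ sets that cover $U$. ∎

Finally, arbitrary lengths on a clique encode any metric, so Theorem 2 must treat long edges differently from unit edges. Much more restricted lengths already cause hardness.

**Theorem 7.** *The $p$-center problem with unit demands is NP-hard on interval graphs in which each vertex has a positive integer cost $\lambda$ and each edge $xy$ has length $\lambda(x)+\lambda(y)$.*

*Proof.* Vertex Cover is NP-hard on planar graphs of maximum degree three [15]. Such a graph can be drawn, in polynomial time, with internally disjoint paths in a square grid [23]. Scale the drawing by four, so that all paths have even length. Lengthen each path by one, replacing a step in the middle of a straight stretch by the other two sides of a triangle with a diagonal in direction $(1,1)$.

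Every edge has now been subdivided an even number of times, and each pair of subdivisions raises the vertex cover number by exactly one. So Vertex Cover is NP-hard for graphs $\Gamma$ with vertices in $\{1,\dots,m\}^2$ and edges in directions $(0,1)$, $(1,0)$ and $(1,1)$. We may assume that $\Gamma$ has an edge.

Put $M=m^2$. For a vertex $u=(a,j)$ of $\Gamma$, create the interval
$$I_u=[3ma-j,\ 3ma+j],\qquad\lambda(I_u)=M+mj-a.$$
These costs lie in $[M,2M)$. They increase from row to row and decrease along each row. Intervals in one column are nested, and intervals in different columns are disjoint.

For an edge $e=uv$, with $v-u$ one of the three directions, create an interval $J_e$. If $e$ is vertical, $J_e$ is the right endpoint of $I_u$. Otherwise it runs from the right endpoint of $I_u$ to the left endpoint of $I_v$. Put
$$\theta_e=\max(\lambda(I_u),\lambda(I_v)),\qquad\lambda(J_e)=8M-\theta_e.$$
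Add one interval of cost $2M$ that contains all the others.

The vertex intervals meeting $J_e$ are $I_u$, $I_v$ and those above them in their columns. Among these, only $I_u$ and $I_v$ have cost at most $\theta_e$. For a diagonal edge this uses the fact that the position directly above $u$ has cost $\theta_e+1$.

The length of a path is the cost of its two ends plus twice the cost of its interior. Every cost is at least $M$, and $\theta_e<2M$. Hence the only vertices within distance $8M$ of $J_e$ are $J_e$, $I_u$ and $I_v$. The long interval and all the vertex intervals are within distance $8M$ of one another.

A vertex cover of $\Gamma$ therefore gives a set of centers of radius at most $8M$. Conversely, a set of centers of that radius contains one of $J_e,I_u,I_v$ for every edge $e=uv$. Replacing each chosen $J_e$ by $I_u$ gives a vertex cover that is no larger. ∎

**Remark.** We have not tried to minimize the constants in the exponents. It would be interesting to know whether permutation or AT-free graphs admit $p$-median algorithms with running times close to those of [3].
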